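# Condensation in the Bayesian Posterior of a Toy Model of Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian learning in the Toy Model of Superposition (TMS) in the setting of Chen et al. (2023): one active feature per input, squared loss and a standard Gaussian prior. We let the hidden dimension $r$ tend to infinity with $c=r^{a+o(1)}$ features, for any fixed $a>1$, and prove that the posterior has two sharp phase transitions in the sample size $n$. At $n\sim\frac32cr\log r$ a first-order transition takes the network from no reconstruction to superposition. At $n\sim cr^2/\log(c/r)$ there is a continuous *condensation* transition, beyond which a positive fraction of the squared length of the feature directions lies in a subspace of dimension $o(r)$. We compute the limiting free energy and training loss across both transitions, and the condensed fraction across the second. The main ingredient is an exact formula for the leading-order entropy of spherical codes of polynomial size. We also prove that no rotation-equivariant training procedure that is $r^{o(1)}$-Lipschitz in its Gaussian initialization and noise reaches the loss of the condensed phase.

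## 1 Introduction

Chen, Lau, Mendel, Wei and Murfet (2023) describe learning in the TMS of Elhage et al. (2022) as a sequence of phase transitions. With two hidden dimensions they find polygonal critical points, compare their local free energies, and observe the predicted transition from pentagon to hexagon by sampling. They also identify two gaps in the argument. The free energy formula of Singular Learning Theory (SLT) is asymptotic in $n$, while transitions occur at finite $n$. And a comparison of known critical points cannot exclude a phase that nobody has found.

Interest in superposition comes mostly from a different regime, where a space of high dimension $r$ holds $c\gg r$ nearly orthogonal features. We show that in this regime both gaps can be closed. The number of parameters grows with $n$, so transitions become singularities of a limiting free energy. We compute that limit by integrating over the whole parameter space, without classifying critical points.

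Throughout, $r\to\infty$ and $\log c/\log r\to a\in(1,\infty)$. Put
$$\ell=\log(c/r),\qquad \tau=\sqrt{2\ell/r},\qquad L_*=\frac{\tau^2}{4}=\frac{\ell}{2r}.$$
For the high sparsity input distribution and the standard Gaussian prior, we find the following behaviour.

| Sample size | Training loss | Fraction of squared length in $o(r)$ dimensions |
|---|---|---|
| $\beta cr\log r$, with $\beta<3/2$ | $1/3+o(1)$ | |
| $\beta cr\log r$, with $\beta>3/2$ | $o(1)$ | |
| $\alpha cr^2/\ell$, with $\alpha\le1$ | $(1+o(1))L_*$ | $0$ |
| $\alpha cr^2/\ell$, with $\alpha>1$ | $(1+o(1))\,rc/(2n)$ | $1-\alpha^{-1/2}$ |

The last phase has a simple mechanism. Overlaps between features can be brought down to $\tau$ at negligible cost in entropy. To reach $s\tau$ with $s<1$, each feature can keep a fraction $s$ of its squared length in a random direction and put the rest into a good algebraic code. Such a code is very improbable under the prior, but it fits into $o(r)$ dimensions, where its cost is negligible. Most of our work goes into the converse: no other arrangement is cheaper to leading order, and the posterior must condense in this way.

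Our **first contribution** is the entropy of spherical codes, and the resulting volume of sublevel sets of the loss (Section 3). Our **second contribution** is the proof of the two Bayesian transitions (Section 4). Our **third contribution** is a barrier at $L_*$ for equivariant Lipschitz training, which shows that condensation has no dynamical counterpart within that class (Section 5). Proofs are in the appendices.

## 2 Related work

The closest work is Chen et al. (2023), from which we take the model, the prior and the question. It rests on Watanabe (2009) and on the local learning coefficient of Lau et al. (2023). Elliott et al. (2026) carry the same comparison of local free energies to reinforcement learning. A different condensation, of finitely many hidden units in wide Bayesian networks, is predicted by the replica method in arXiv:2612.35680. We know of no earlier proof of a phase transition in the TMS posterior.

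Work on the TMS in high dimension concerns trained or optimal weights. Cowsik et al. (2024) and Liu et al. (2025) study the scaling of the loss, and Ivanov et al. (2026) study feature geometry through the frame operator. Guo et al. (2026) find a transition in the width, using experiments and an approximation by random projections. Ivanitskiy et al. (2026) prove recovery theorems for incoherent dictionaries.

Uniformly random spherical codes form the hard cap model, which Jenssen, Joos and Perkins (2018) study at a fixed angle. The scale $\sqrt{\log(c/r)/r}$ is familiar from volume estimates for polytopes (Carl and Pajor, 1988; Gluskin, 1989). Our construction uses the polynomial codes of Kautz and Singleton (1964) and DeVore (2007).

Our converse combines three existing ideas. The first is the construction of Stein kernels from a Poincaré inequality (Courtade, Fathi and Pananjady, 2019), iterated as in Nourdin and Peccati (2010) and Fathi (2018). The second is the position of Lewis (1978). The third is the use of a small sample to confine the rest of a configuration, as in Kleitman and Winston (1982). Lipschitz dependence on Gaussian inputs is a standard restriction in algorithmic lower bounds; see Huang and Sellke (2021).

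## 3 Toy Model of Superposition

### 3.1 The TMS potential

The parameter is $w=(W,b)\in M_{r,c}(\mathbb R)\times\mathbb R^c$. We write the columns as $W_i=l_iu_i$, with length $l_i$ and unit direction $u_i$. An input is $x=\xi e_j$, where $j$ is uniform in $\{1,\dots,c\}$ and $\xi$ is independent and uniform in $[0,1]$. For $n$ independent inputs $x_k=\xi_ke_{j_k}$ the training loss is
$$L_n(w)=\frac1n\sum_{k=1}^n\big\|x_k-\operatorname{ReLU}(W^TWx_k+b)\big\|^2 .$$

Let $\nu_j=\frac cn\sum_{k:\,j_k=j}\delta_{\xi_k}$. Grouping terms by output coordinate gives
$$cL_n=\sum_{i}\Big(S_i+\sum_{j\ne i}I_{ij}\Big),$$
where the reconstruction and interference terms are
$$S_i=\int\big(x-\operatorname{ReLU}(l_i^2x+b_i)\big)^2d\nu_i(x),\qquad I_{ij}=\int\operatorname{ReLU}(W_i\cdot W_j\,x+b_i)^2d\nu_j(x).$$

We call the data *regular* if $|\nu_j(J)-|J||\le r^{-1/3}$ for every $j$ and every interval $J\subseteq[0,1]$. For $n\ge cr$ this holds with probability tending to one, by Bernstein's inequality at the multiples of $1/r$ and a union bound. **All results below assume regular data** and use nothing else about the sample. They therefore also hold if $L_n$ is replaced throughout by the population loss, for which each $\nu_j$ is Lebesgue measure.

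**Lemma 3.1.** *There is an absolute constant $S_0>0$ such that the following hold for large $r$, uniformly in $w$.*

1. *$S_i\le(1+o(1))\big[\frac13(1-l_i^2-\frac32b_i)^2+\frac14b_i^2\big]$.*
2. *If $S_i\le S_0$, then $(l_i^2-1)^2+b_i^2=O(S_i)$ and $S_i\ge\big(1-O(\sqrt{S_i})-o(1)\big)b_i^2/4$.*
3. *$S_i\ge\frac13-2/l_i^2-o(1)$. If $l_i^2\ge8$ and $b_i\ge-l_i^2/2$, then $S_i\ge l_i^4/300$.*
4. *If $W_i\cdot W_j=|b_i|+D$ with $D>0$, then $I_{ij}\ge\frac{D^2}4\big(\frac{D}{2(|b_i|+D)}-r^{-1/3}\big)$.*

*Proof.* See Appendix A. ∎

Thus overlaps of size $s\tau$ can be filtered out by a bias $-s\tau$, at a loss of about $s^2L_*$.

### 3.2 Spherical codes

Unit vectors $u_1,\dots,u_c\in\mathbb R^r$ form an **$s$-code** if $u_i\cdot u_j\le s\tau$ for all $i\ne j$. Their frame operator is
$$\mathcal C=\frac rc\sum_{i=1}^cu_iu_i^T,\qquad \operatorname{tr}\mathcal C=r .$$
A sequence of random frame operators is **$s$-flat** if, for every $\varepsilon>0$, the probability that more than $\varepsilon r$ eigenvalues lie outside $[s-\varepsilon,s+\varepsilon]$ tends to zero. When $s<1$, the $o(r)$ exceptional eigenvalues must carry a fraction $1-s+o(1)$ of the trace. This is what we mean by condensation.

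**Theorem 3.1.** *Fix $s>0$, and let $u_1,\dots,u_c$ be independent uniform unit vectors. Then*
$$\log\mathbb P(u_1,\dots,u_c\text{ form an }s\text{-code})=\frac{rc}2\big(\log\min(s,1)+o(1)\big).$$
*If $s\le1$, then conditionally on this event $\mathcal C$ is $s$-flat.*

*Proof.* See Appendix C. ∎

### 3.3 Volume scaling and the learning coefficient

Let $\varphi$ be the standard Gaussian prior on $(W,b)$.

**Theorem 3.2.** *For every fixed $s>0$,*
$$\log\varphi\{w:L_n(w)\le s^2L_*\}=\frac{rc}2\Big(\log\frac er+\log\min(s,1)+o(1)\Big).$$

*Proof.* See Appendix D. ∎

In SLT the learning coefficient is the exponent with which the volume of a sublevel set shrinks. Theorem 3.2 gives this exponent at the finite loss scale $L_*$. Up to $o(rc)$, it is $0$ above $L_*$ and $rc/4$ below. A regular model with the same number of parameters has coefficient asymptotic to $rc/2$.

## 4 Bayesian Phase Transitions

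Following Chen et al. (2023), we take the posterior to be $e^{-nL_n(w)/2}\varphi(dw)/Z_n$ and the free energy to be $F_n=-\log Z_n$. Limits of functions of $w$ are in posterior probability.

### 4.1 The onset of superposition

**Theorem 4.1.** *Suppose $n/(cr\log r)\to\beta\in(0,\infty)$. Then*
$$\frac{F_n}{rc\log r}\longrightarrow\min\Big(\frac14+\frac\beta6,\ \frac12\Big).$$
*If $\beta<3/2$ then $L_n\to1/3$, the loss of the zero function. If $\beta>3/2$ then $L_n\to0$.*

This has the form predicted by internal model selection. Two free energy curves cross, and the posterior jumps to the phase with lower loss and smaller prior volume.

### 4.2 Condensation

**Theorem 4.2.** *Suppose $n\ell/(cr^2)\to\alpha\in(0,\infty)$, and put $s_\alpha=\min(1,\alpha^{-1/2})$.*

1. *The free energy satisfies*
$$\frac1{rc}\Big(F_n-\frac{rc}2\log\frac re\Big)\longrightarrow\begin{cases}\alpha/4,&\alpha\le1,\\ (1+\log\alpha)/4,&\alpha\ge1.\end{cases}$$
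2. *The training loss satisfies $L_n/L_*\to s_\alpha^2$.*
3. *All but $o(c)$ columns have length $1+o(1)$, and the frame operator of the directions is $s_\alpha$-flat.*

*Proofs.* See Appendix D. ∎

For $\alpha<1$ the loss sits on a plateau, and more data does not lower it to leading order. At $\alpha=1$ the limiting free energy is differentiable, but its second derivative jumps. Past this point $nL_n/2\sim rc/4$, and a fraction $1-\alpha^{-1/2}$ of the frame operator lies in $o(r)$ dimensions. The posterior therefore lowers interference by moving away from a tight frame, although tight frames minimize the mean squared overlap.

## 5 Dynamical Phase Transitions

A **training procedure** is a measurable map $\Phi:M_{r,N}(\mathbb R)\to M_{r,c}(\mathbb R)$, with $N$ arbitrary. Its input is a seed $\Xi$ with independent $\mathrm N(0,1/r)$ entries, consisting of the initial weights and any noise injected into them. Its output is the trained $W$. The data, the minibatch order and any randomness in the biases are held fixed.

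We call $\Phi$ *equivariant* if $\Phi(O\Xi)=O\Phi(\Xi)$ for all $O\in O(r)$. Gradient descent, SGD, momentum methods and Langevin dynamics have this property, since the loss depends on $W$ only through $W^TW$.

**Theorem 5.1.** *Let $\Phi$ be equivariant, and $r^{o(1)}$-Lipschitz in Frobenius norm on a measurable $O(r)$-invariant set $\mathcal S$ of seeds. Then for every $\varepsilon>0$,*
$$\mathbb P\Big(\Xi\in\mathcal S\ \text{ and }\ \inf_bL_n(\Phi(\Xi),b)\le(1-\varepsilon)L_*\Big)\longrightarrow0 .$$

*Proof.* See Appendix E. ∎

### 5.1 Relation between Bayesian and dynamical transitions

Chen et al. (2023) conjecture that dynamical transitions have Bayesian antecedents, and observe that the converse may fail. Theorems 4.2 and 5.1 prove such a failure for equivariant Lipschitz training. At $n\sim\alpha cr^2/\ell$ with $\alpha>1$, the posterior has loss $L_*/\alpha$. These procedures cannot get below $(1-o(1))L_*$, even with access to the population loss.

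The Lipschitz condition is a real restriction. It holds, for instance, for a composition of $o(\log r)$ steps that are each $O(1)$-Lipschitz on the states visited. We do not prove it for long runs of SGD.

## 6 Conclusion

For the high sparsity TMS with polynomially many features, we have located two Bayesian phase transitions with exact constants. The first is a crossing of free energies. The second is continuous, and changes both the geometry of the representation and the volume scaling exponent of the loss.

The results are asymptotic, and our error terms decay slowly. For the empirical posterior we control the training loss, not the test loss. We also do not determine the internal structure of the condensate. Algebraic codes attain the free energy, but whether typical posterior samples resemble them remains open.

---

In the appendices $K$ is a fixed odd integer greater than $2a+2$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_*$ for the sum of singular values.

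## A Estimates for the potential

*Proof of Lemma 3.1.* Write $y=l_i^2$ and $b=b_i$. By regularity, the integrals of $1,x,x^2$ over any interval differ from their Lebesgue values by at most $r^{-1/3}$. Also
$$\int_0^1\big((1-y)x-b\big)^2dx=\tfrac13\big(1-y-\tfrac32b\big)^2+\tfrac14b^2\tag{A.1}$$
is a positive definite form in $(1-y,b)$.

(1) For $x\ge0$ we have $|x-\operatorname{ReLU}(z)|\le|x-z|$. Now use (A.1).

(2) If $y/2+b\le0$, the output vanishes on $[0,\frac12]$ and $S_i\ge\frac1{24}-o(1)$. So for small $S_0$ the ReLU is active on $[\frac12,1]$, and integrating over that interval gives $(1-y)^2+b^2=O(S_i)$. The ReLU is then active for all $x>2|b|$, and $2|b|=O(\sqrt{S_i})$. The integral over this range is a quadratic form whose coefficients are within $O(\sqrt{S_i}+r^{-1/3})$ of those of (A.1).

(3) The integrand is at least $x^2$ outside the interval $\{0<yx+b<2\}$, which has length at most $2/y$. If $y\ge8$ and $b\ge-y/2$, the integrand is at least $y^2/64$ on $[\frac34,1]$.

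(4) We have $W_i\cdot W_j\,x+b\ge D/2$ whenever $x\ge1-\frac D{2(|b|+D)}$. ∎

The loss imposes soft constraints, so we need a relaxed notion of code. Put $\delta=(\log r)^{-1/5}$. Unit vectors form an **$s$-near code** if there are a set $G$ of at least $(1-\delta)c$ indices and numbers $s_i\in[0,\log r]$, $i\in G$, with mean at most $s$, such that each $i\in G$ has at most $\log r$ conflicts. A *conflict* of $i$ is an index $j\in G$ with $u_i\cdot u_j>s_i\tau$. In particular $i$ is a conflict of itself.

**Lemma A.1.** *If $L_n(w)\le s^2L_*$ with $s=O(1)$, then the directions form an $(s+o(1))$-near code.*

*Proof.* Let $G$ consist of the $i$ with $S_i+\sum_jI_{ij}\le s^2L_*/\delta$. Markov's inequality gives $|G|\ge(1-\delta)c$. By Lemma 3.1(2), both $|l_i^2-1|$ and $|b_i|$ are $O(\tau/\sqrt\delta)$ on $G$, and the mean of $b_i^2$ over $G$ is at most $(1+o(1))s^2\tau^2$.

Set $s_i=|b_i|/\tau+2\delta$. These numbers have mean at most $s+o(1)$. If $j\neq i$ is a conflict of $i$, then $W_i\cdot W_j\ge|b_i|+\delta\tau$, and so $I_{ij}=\Omega(\delta^{7/2}\tau^2)$ by Lemma 3.1(4). Hence $i$ has $O(\delta^{-9/2})=o(\log r)$ conflicts. ∎

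## B Gaussian tails from a Poincaré inequality

### B.1 An expansion

A *test function* is a smooth function that has polynomial growth together with all its derivatives. Let $X$ be a random vector with finite moments of all orders and Poincaré constant $\Lambda$, meaning that $\operatorname{Var}h(X)\le\Lambda\,\mathbb E\|\nabla h(X)\|^2$ for all test functions $h$.

For square integrable $U=U(X)$, the functional $\nabla h\mapsto\operatorname{Cov}(U,h)$ is well defined on gradients in $L^2$ and has norm at most $(\Lambda\mathbb EU^2)^{1/2}$. The Riesz theorem gives a vector field $\Gamma U$ with
$$\operatorname{Cov}(U,h)=\mathbb E[\Gamma U\cdot\nabla h],\qquad \mathbb E\|\Gamma U\|^2\le\Lambda\,\mathbb EU^2 .$$
Let $\Gamma_1$ be a block of $r$ coordinates of $X-\mathbb EX$, and obtain the tensor $\Gamma_{k+1}$ by applying $\Gamma$ to each entry of $\Gamma_k$. By induction, every $\mathbb R^r$-valued test function $g$ satisfies
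$$\mathbb E\langle\Gamma_1,g\rangle=\sum_{k=2}^{K-1}\big\langle\mathbb E\Gamma_k,\mathbb E\nabla^{k-1}g\big\rangle+\mathbb E\big\langle\Gamma_K,\nabla^{K-1}g\big\rangle,\qquad\mathbb E\|\Gamma_k\|^2\le r\Lambda^k.\tag{B.1}$$

### B.2 From an approximate Stein identity to a tail bound

**Lemma B.1.** *Fix $\varepsilon\in(0,1)$ and $\kappa>0$, and let $\theta^2\le e^{-(1-\varepsilon/2)\ell}$. Suppose that an integrable random variable $Z$ satisfies*
$$\big|\mathbb EZf(Z)-\mathbb Ef'(Z)\big|\le\sum_{h=0}^K\Big(r^{-\kappa}\,\mathbb E|f^{(h)}(Z)|+\theta\,\big(\mathbb Ef^{(h)}(Z)^2\big)^{1/2}+e^{-\ell}\|f^{(h)}\|_\infty\Big)$$
*for every smooth bounded $f$ with bounded derivatives. Then for large $r$, uniformly in $Z$,*
$$\mathbb P\big(Z>(1-\varepsilon)\sqrt{2\ell}\big)\ge e^{-\ell}=r/c .$$

*Proof.* Put $T=(1-\varepsilon)\sqrt{2\ell}$, and suppose $\mathbb P(Z>T)<e^{-\ell}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0\le\lambda\le T+3$ let
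$$f(z)=e^{\lambda z}\chi(z-T),\qquad M(\lambda)=\mathbb Ef(Z),\qquad B=e^{\lambda(T+1)},\qquad D=B/M(\lambda).$$
Then $M'(\lambda)=\mathbb EZf(Z)$. For $h\le K$ we have the pointwise bounds
$$f'=\lambda f+O(B1_{z>T}),\qquad|f^{(h)}|=O\big(T^K(f+B1_{z>T})\big),\qquad|f^{(h)}|=O(T^KB).$$
Inserting these in the hypothesis and dividing by $M$ gives
$$|(\log M)'-\lambda|=O\Big(T^K\big[De^{-\ell}+(1+De^{-\ell})(r^{-\kappa}+\theta\sqrt D)\big]\Big).\tag{B.2}$$

Let $E(\lambda)=\log M(\lambda)-(\lambda^2/2-\lambda-1)$, so that $E(0)>0$. Wherever $E\ge0$,
$$D\le e^{\lambda(T+2)-\lambda^2/2+1}\le e^{(T+2)^2/2+1}\le e^{(1-\varepsilon)\ell}.$$
At such points the right side of (B.2) is at most $\frac12$, and so $E'\ge\frac12$. Hence $E$ stays positive on $[0,T+3]$, and $(\log M)'(T+3)\ge T+\frac52$. But $f$ vanishes above $T+1$, so $M'\le(T+1)M$. This is a contradiction. ∎

### B.3 Widths in nearly orthogonal directions

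**Lemma B.2.** *Let $v_1,\dots,v_N\in\mathbb R^r$ be unit vectors, with $c/\log^4r\le N\le c$ and $v_j\cdot v_{j'}\le\tau\log r$ for $j\ne j'$. Let $X\in\mathbb R^r$ be bounded, with Poincaré constant $\log r$, and put $\sigma_j^2=\operatorname{Var}(X\cdot v_j)$. Then for all but $N/\log r$ indices $j$,*
$$\sigma_j\le(1+o(1))\frac{\operatorname{ess\,sup}\,(X-\mathbb EX)\cdot v_j}{\sqrt{2\ell}}+\frac1{\log r},$$
*where the $o(1)$ is uniform.*

*Proof.* Let $B_k$ be the operator norm of the Gram matrix of the tensors $v_j^{\otimes k}$. For odd $k$ and coefficients $a_j\ge0$,
$$\Big\|\sum_ja_jv_j^{\otimes k}\Big\|^2\le\big(1+N(\tau\log r)^k\big)\sum_ja_j^2 .$$
Splitting general coefficients into positive and negative parts gives $B_k\le2+2N(\tau\log r)^k$ for odd $k$. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm, so $B_{k+1}\le B_k$. In particular $B_K\le4$, and $B_k\le B_3$ for $k\ge3$.

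Take $\Gamma_1=X-\mathbb EX$ and write $\gamma_k(v)=\langle\mathbb E\Gamma_k,v^{\otimes k}\rangle$, so that $\gamma_2(v_j)=\sigma_j^2$. Every $k$-tensor $V$ satisfies $\sum_j\langle V,v_j^{\otimes k}\rangle^2\le B_k\|V\|^2$. With (B.1) this gives
$$\frac1N\sum_j\gamma_k(v_j)^2\le r^{o(1)}\big(e^{-\ell}+r^{-1/2}\big)\quad(3\le k<K),\qquad\frac1N\sum_j\mathbb E\langle\Gamma_K,v_j^{\otimes K}\rangle^2\le r^{o(1)}e^{-\ell}.$$
By Markov's inequality, bounds of the same form hold for all but $N/\log r$ individual indices.

Fix such an index $j$. If $\sigma_j\le1/\log r$ there is nothing to prove. Otherwise put $Z=(X-\mathbb EX)\cdot v_j/\sigma_j$ and apply (B.1) to $g=v_jf(Z)/\sigma_j$:
$$\mathbb EZf(Z)=\mathbb Ef'(Z)+\sum_{k=3}^{K-1}\frac{\gamma_k(v_j)}{\sigma_j^k}\mathbb Ef^{(k-1)}(Z)+\frac1{\sigma_j^K}\mathbb E\big[\langle\Gamma_K,v_j^{\otimes K}\rangle f^{(K-1)}(Z)\big].$$
By Cauchy–Schwarz, Lemma B.1 applies with $\kappa=\frac14\min(a-1,\frac12)$ and any fixed $\varepsilon$. Hence $\operatorname{ess\,sup}Z\ge(1-o(1))\sqrt{2\ell}$. ∎

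## C The entropy of spherical codes

### C.1 The lower bound

Fix $0<s'<\min(s,1)$ and $\varepsilon>0$ with $s'(1+\varepsilon)<s$. Choose a prime $p$ with $d:=p^2\asymp r/\sqrt{\log r}$. The graphs of the polynomials of degree less than $K$ over $\mathbb F_p$ are $p^K\ge c$ subsets of $\mathbb F_p^2$. Each has size $p$, and any two meet in fewer than $K$ points. Their normalized indicators give unit vectors $a_1,\dots,a_c\in\mathbb R^d$ with $0\le a_i\cdot a_j\le K/p=o(\tau)$ for $i\ne j$.

Write $u_i=(\sqrt{1-q_i}\,y_i,\sqrt{q_i}\,z_i)\in\mathbb R^d\times\mathbb R^{r-d}$. The $q_i,y_i,z_i$ are independent, $y_i$ and $z_i$ are uniform unit vectors, and $q_i$ has law $\mathrm{Beta}(\frac{r-d}2,\frac d2)$. We impose three events.

*Lengths.* The Beta density is at least $q^{r/2}(1-q)^{d/2}$. So all the $q_i$ are at most $s'$ with probability at least $(s')^{rc/2}e^{-o(rc)}$.

*The condensate.* The event $\|y_i-a_i\|\le1/\log r$ has probability at least $(3\log r)^{-d}=e^{-o(r)}$. Condition on it for all $i$. Then $y_i=\sqrt{1-\zeta_i^2}\,a_i+\zeta_ie_i$, where $\zeta_i\le1/\log r$ and the $e_i$ are independent uniform unit vectors in $a_i^\perp$. With probability at least $\frac12$, all $|e_i\cdot a_j|$ and $|e_i\cdot e_j|$ with $i\neq j$ are $O(\sqrt{\log r/d})$. In that case $|y_i\cdot y_j|=o(\tau)$ for all $i\ne j$.

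*The bulk.* Condition on $z_1,\dots,z_{i-1}$, and write $z_i=g/\|g\|$ with $g$ standard Gaussian. Šidák's inequality (1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives
$$\mathbb P\big(|g\cdot z_j|\le\sqrt{2\ell}\text{ for all }j<i\big)\ge\big(1-e^{-\ell}/\sqrt\ell\big)^c=e^{-o(r)} .$$
Meanwhile $\mathbb P(\|g\|<\sqrt r/(1+\varepsilon))=e^{-\Omega(r)}$. Multiplying over $i$, we obtain $|z_i\cdot z_j|\le(1+\varepsilon)\tau$ for all $i\ne j$ with probability $e^{-o(rc)}$.

On these three events $u_i\cdot u_j\le s'(1+\varepsilon)\tau+o(\tau)\le s\tau$. Letting $s'\uparrow\min(s,1)$ proves the lower bound in Theorem 3.1.

### C.2 The upper bound

Every $s$-code is an $s$-near code. The rest of Theorem 3.1 therefore follows from the lower bound and the next proposition.

**Proposition C.1.** *Let $s_r\to s\in(0,\infty)$, and let the $u_i$ be independent and uniform.*

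1. *They form an $s_r$-near code with probability at most $\exp\big(\frac{rc}2(\log s+o(1))\big)$.*
2. *For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $r$, the probability that they form an $s_r$-near code and $\mathcal C$ has more than $\varepsilon r$ eigenvalues outside $[s-\varepsilon,s+\varepsilon]$ is at most $\exp\big(\frac{rc}2(\log s-\varepsilon')\big)$.*

*Proof.* In Steps 1–4 we fix a near code, with its set $G$ and numbers $s_i$. We place almost all of its vectors in small convex bodies, which are determined by a few of the other vectors and a short list of discrete data. All error terms are uniform over near codes.

**Step 1: an ellipsoid.** For $i\in G$ let $Y_i=ru_iu_i^T+r^{-1}I$. Choose a positive definite $A$ minimizing
$$\frac1{|G|}\sum_{i\in G}\rho_i-\frac1{2r}\log\det A,\qquad\text{where }\rho_i=\sqrt{\operatorname{tr}(AY_i)/r}.$$
A minimizer exists because $\rho_i\ge\sqrt{\operatorname{tr}A}/r$. The first-order condition, and its trace against $A$, give
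$$A^{-1}=\frac1{|G|}\sum_{i\in G}\frac{Y_i}{\rho_i},\qquad\frac1{|G|}\sum_{i\in G}\rho_i=1.\tag{C.1}$$
By Jensen's inequality $A^{-1}\succeq I/r$. Hence $\|A\|_{op}\le r$ and $\rho_i\le\sqrt{r+1}$.

**Step 2: a sample.** Draw $N=\lfloor c/\log^3r\rfloor$ indices $j_1,\dots,j_N$ independently and uniformly from $G$. Write $v_k=u_{j_k}$, let $\bar v$ be their mean, and let $\bar u$ be the mean of the $u_i$ over $G$.

Let $G'$ be the set of $i\in G$ that have no conflict in the sample. It is disjoint from the sample. Call a position $k$ *clean* if no other position holds a conflict of $j_k$. The expected proportions of indices outside $G'$ and of unclean positions are both $O(\log^{-2}r)$. Also $\|A^{1/2}Y_i/\rho_i\|^2\le r(r+1)$. By Markov's inequality we can fix a sample for which both proportions are $O(\log^{-2}r)$ and
$$\|\bar v-\bar u\|=O(N^{-1/2})=o(\tau),\qquad\Big\|A^{1/2}\Big(\frac1N\sum_k\frac{Y_{j_k}}{\rho_{j_k}}-A^{-1}\Big)\Big\|=O(rN^{-1/2})=o(\sqrt r).\tag{C.2}$$

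Put $o_i=u_i\cdot\bar v/\tau$ and $t_i=s_i-o_i$. Then $t_i\ge0$ on $G'$. For every $i\in G$ we have $u_i\cdot\bar u\le s_i\tau+\log r/|G|$, so $t_i\ge-o(1)$. The mean of $o_i$ over $G$ is $\|\bar u\|^2/\tau+o(1)\ge-o(1)$. Together with (C.1), these facts give
$$\frac1{|G'|}\sum_{i\in G'}t_i\le s+o(1),\qquad\frac1{|G'|}\sum_{i\in G'}\rho_i\le1+o(1).\tag{C.3}$$

**Step 3: convex bodies.** Fix in advance a $\delta^2$-net, in operator norm, of the positive semidefinite matrices of norm at most $r$, of size $e^{O(r^2\log r)}$. Let $\tilde A$ be a point of the net within $\delta^2$ of $A$. For $i\in G'$ choose multiples of $\delta$ with
$$\tilde s_i\in s_i+[\delta,2\delta],\qquad\tilde o_i\in o_i-[\delta,2\delta],\qquad\tilde\rho_i\in\rho_i+[\delta,2\delta],$$
and define
$$Q_i=\Big\{x\in\mathbb R^r:\ \|x\|^2\le r,\quad x^T\tilde Ax\le r\tilde\rho_i^2,\quad x\cdot\bar v\ge\tilde o_i\sqrt{2\ell},\quad x\cdot v_k\le\tilde s_i\sqrt{2\ell}\ \text{ for all }k\Big\}.$$
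Say that a unit vector $u$ *fits* $Q$ if $\lambda\sqrt r\,u\in Q$ for all $\lambda\in[1-1/r,1]$. Each $Q_i$ is convex with nonempty interior, and $u_i$ fits it.

Let $p(Q)$ be the probability that a uniform unit vector fits $Q$. The ball of radius $\sqrt r$ has volume $(2\pi e)^{r/2}e^{o(r)}$, and the shell $\lambda\in[1-1/r,1]$ contains at least half of it. Therefore
$$p(Q)\le(2\pi e)^{-r/2}e^{o(r)}\operatorname{vol}Q .$$

**Step 4: their volumes.** Fix $i\in G'$, and let $X$ have density proportional to $e^{-\|x\|^2/(2\log r)}$ on $Q_i$. By the inequality of Brascamp and Lieb (1976), a Gaussian of covariance $\Lambda I$ conditioned on a convex set has Poincaré constant at most $\Lambda$. Here $\Lambda=\log r$.

Let $R_i$ be the positive square root of the covariance of $X$, so that $\|R_i\|^2\le r$. The differential entropy of $X$ is at least $\log\operatorname{vol}Q_i-r/(2\log r)$. It is at most that of a Gaussian with the same covariance. Hence
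$$p(Q_i)\le e^{o(r)}\det R_i.\tag{C.4}$$

We bound $R_i$ in two ways. First, $x^TAx\le r(\rho_i+3\delta)^2$ on $Q_i$, so
$$\|A^{1/2}R_i\|_*\le\sqrt r\,\|A^{1/2}R_i\|\le r(\rho_i+3\delta).\tag{C.5}$$

Second, let $\sigma_k=\|R_iv_k\|$. Since $\mathbb EX\in Q_i$, the numbers $\tilde s_i\sqrt{2\ell}-\mathbb EX\cdot v_k$ are nonnegative and have mean at most $(t_i+4\delta)\sqrt{2\ell}$. They are upper bounds for $(X-\mathbb EX)\cdot v_k$. Apply Lemma B.2 to the clean positions, and use $\sigma_k\le\sqrt{\log r}$ at the $O(N/\log r)$ positions that are unclean or exceptional. This gives
$$\frac1N\sum_k\sigma_k\le(1+o(1))t_i+o(1).$$
For any orthogonal matrix $O$, Cauchy–Schwarz gives
$$\operatorname{tr}(OA^{1/2}Y_{j_k}R_i)\le\|A^{1/2}Y_{j_k}^{1/2}\|\,\|Y_{j_k}^{1/2}R_i\|\le r\rho_{j_k}(\sigma_k+r^{-1/2}).$$
Divide by $\rho_{j_k}$ and average over $k$. By (C.2) the left side becomes $\operatorname{tr}(OA^{-1/2}R_i)+o(r)$. Maximizing over $O$ yields
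$$\|A^{-1/2}R_i\|_*\le r\big((1+o(1))t_i+o(1)\big).\tag{C.6}$$

Choose a positive $\eta=o(1)$ that dominates the errors in (C.5) and (C.6). Put $\hat t_i=(1+\eta)t_i+\eta$ and $\hat\rho_i=\rho_i+\eta$. Then the matrices
$$M_i=A^{-1/2}R_i/\hat t_i,\qquad M_i'=A^{1/2}R_i/\hat\rho_i$$
each have mean singular value at most $1$. The determinant of $A$ cancels in the identity
$$(\det R_i)^2=(\hat t_i\hat\rho_i)^r\det M_i\det M_i' .$$
Let $\psi(z)=z-1-\log z\ge0$, and define
$$\Delta_i=\psi(\hat t_i/s)+\psi(\hat\rho_i)+\frac1r\sum_z\psi(z),$$
where $z$ runs over the singular values of both $M_i$ and $M_i'$. Taking logarithms in the identity gives
$$\tfrac2r\log\det R_i\le\log s+(\hat t_i/s-1)+(\hat\rho_i-1)-\Delta_i .$$
Let $\Delta\ge0$ be the mean of the $\Delta_i$ over $G'$. By (C.3) and (C.4),
$$\prod_{i\in G'}p(Q_i)\le\exp\Big(\frac{r|G'|}2\big(\log s-\Delta+o(1)\big)\Big).\tag{C.7}$$

**Step 5: the union bound.** The discrete data are the sample indices, the set $G'$, the matrix $\tilde A$ and the triples $(\tilde s_i,\tilde o_i,\tilde\rho_i)$. They take $e^{O(r^2\log r+c\log r)}=e^{o(rc)}$ values, because $a>1$.

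Fix these data and condition on the sampled vectors. The sets $Q_i$ are then determined, and the $u_i$ with $i\in G'$ are still independent and uniform. So for any number $P$, the probability that every $u_i$ fits $Q_i$ and that $\prod p(Q_i)\le P$ is at most $P$. Since $|G'|=(1-o(1))c$, (C.7) shows that for each fixed $\Delta_0\ge0$ the near codes with $\Delta\ge\Delta_0$ have probability at most
$$\exp\Big(\frac{rc}2\big(\log s-\Delta_0+o(1)\big)\Big).$$
Taking $\Delta_0=0$ proves (1).

**Step 6: near equality.** For (2) it now suffices to show that, along any sequence of near codes with $\Delta\to0$, all but $o(r)$ eigenvalues of $\mathcal C$ are $s+o(1)$.

Call a sequence of matrices *almost isometric* if all but $o(r)$ singular values are $1+o(1)$. Equivalently, the matrices preserve norms up to a factor $1+o(1)$ on subspaces of codimension $o(r)$. This property is preserved by products, by inverses, and by perturbations $E$ with $\|E\|_*=o(r)$.

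Choose $i$ with $\Delta_i\le\Delta$. Then $\hat t_i\to s$ and $\hat\rho_i\to1$, and both $M_i$ and $M_i'$ are almost isometric. Since $M_i(M_i')^{-1}=(\hat\rho_i/\hat t_i)A^{-1}$, the matrices $(sA)^{-1}$ and $(sA)^{-1/2}$ are almost isometric.

Moreover $\rho_i=1+o(1)$ uniformly on a set $G''\subseteq G'$ of size $(1-o(1))c$. Put $C_1=|G|^{-1}\sum_{i\in G''}Y_i/\rho_i$. By (C.1), the matrix $I-A^{1/2}C_1A^{1/2}$ is positive semidefinite with trace
$$\frac r{|G|}\sum_{i\in G\setminus G''}\rho_i=o(r).$$
Hence $C_1/s=(sA)^{-1/2}(A^{1/2}C_1A^{1/2})(sA)^{-1/2}$ is almost isometric. Finally $\|\mathcal C-C_1\|_*=o(r)$, so $\mathcal C/s$ is almost isometric. ∎

## D Derivation of the free energies

Under the prior, the lengths, directions and biases are independent, and the directions are uniform. The $\chi^2$ density and Stirling's formula give
$$\mathbb P(l_i^2\le y)\le(ey/r)^{r/2},\qquad\mathbb P(y\le l_i^2\le y+1/r)\ge(ey/r)^{r/2}e^{-o(r)},\tag{D.1}$$
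the first for all $y>0$ and the second for $1\le y\le\sqrt r$.

*Proof of Theorem 3.2.* Suppose $L_n\le L_*\log^2r$. Then all but $cr^{-1/3}$ indices have $S_i\le r^{-1/2}$, and hence $l_i^2=1+O(r^{-1/4})$ by Lemma 3.1(2). Call this condition on the lengths $\mathcal R$. By (D.1) and a union bound over the exceptional set,
$$\varphi(\mathcal R)\le(e/r)^{rc/2}e^{o(rc)}.\tag{D.2}$$
If $L_n\le s^2L_*$, then $\mathcal R$ holds and the directions form an $(s+o(1))$-near code, by Lemma A.1. These two events are independent. Proposition C.1(1), or the trivial bound when $s>1$, gives the upper bound.

For the lower bound fix $0<s''<s'<s$. Require the directions to form an $s''$-code, and require
$$b_i\in-s'\tau-[0,1/r],\qquad l_i^2\in1+\tfrac32s'\tau+[0,1/r]$$
for all $i$. Then every $I_{ij}$ vanishes, and $S_i\le(1+o(1))(s')^2L_*$ by Lemma 3.1(1). The bias conditions have probability $e^{-O(c\log r)}$. Apply (D.1) and Theorem 3.1, and let $s''\uparrow s$. ∎

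*Proof of Theorem 4.2.* Put $s(w)=\sqrt{L_n(w)/L_*}$, so that $nL_n/2=(\alpha+o(1))\,rc\,s(w)^2/4$. Fix a large constant $B$.

The region $s(w)>\log r$ contributes $e^{-\Omega(rc\log^2r)}$ to $Z_n$. By (D.2), the region $B<s(w)\le\log r$ contributes at most $(e/r)^{rc/2}e^{-rc(\alpha B^2/4-o(1))}$. On $[0,B]$ we divide the range of $s(w)$ into short intervals and apply Theorem 3.2 to each. The matching lower bound comes from a single sublevel set. Thus
$$\frac1{rc}\Big(F_n-\frac{rc}2\log\frac re\Big)\longrightarrow\min_{s>0}\Big(\frac{\alpha s^2}4-\frac12\log\min(s,1)\Big).$$
The unique minimizer is $s_\alpha$, which gives (1). The same estimates show that $|s(w)-s_\alpha|>\varepsilon$ has posterior probability $e^{-\Omega(rc)}$ for each fixed $\varepsilon>0$, which gives (2).

The claim about lengths in (3) follows from $\mathcal R$. For the spectrum, choose $\eta\to0$ so slowly that $|s(w)-s_\alpha|\le\eta$ with posterior probability tending to one. Consider the part of this event where more than $\varepsilon r$ eigenvalues of $\mathcal C$ lie outside $[s_\alpha-\varepsilon,s_\alpha+\varepsilon]$. By Lemma A.1, (D.2) and Proposition C.1(2), it contributes at most
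$$\exp\Big(-\frac{\alpha rc\,s_\alpha^2}4+\frac{rc}2\Big(\log\frac er+\log s_\alpha-\varepsilon'\Big)+o(rc)\Big)$$
to $Z_n$. By (1) this is $o(Z_n)$. ∎

*Proof of Theorem 4.1.* For fixed $t>0$ let $Z(t)=\int\exp(-\frac t2cr\log r\cdot L_n)\,d\varphi$. We claim that
$$-\frac{\log Z(t)}{rc\log r}\longrightarrow\min\Big(\frac14+\frac t6,\frac12\Big).\tag{D.3}$$

For the upper bound on $Z(t)$, drop the terms $I_{ij}$. The integral then factors over $i$, and we split each factor into three ranges, using (D.1) and Lemma 3.1(3).

- The range $l_i^2\le\log r$ contributes at most $r^{-(1/2-o(1))r}$.
- The range $\log r<l_i^2\le\sqrt r\log r$ contributes at most $r^{-(1/4+t/6-o(1))r}$.
- In the remaining range, either $b_i<-\frac12\sqrt r\log r$ or $S_i\ge r\log^2r/300$. It contributes $e^{-\Omega(r\log^2r)}$.

For the lower bound we use two regions. If all $l_i^2\le\sqrt r$ and all $b_i\le-\sqrt r$, the network outputs zero and $L_n=\frac13+o(1)$. This region has prior mass $r^{-(1/4+o(1))rc}$. If instead all $l_i^2\in[1,1+1/r]$, all $b_i\in[-2r^{-1/4},-r^{-1/4}]$, and $u_i\cdot u_j\le r^{-1/3}$ for all $i\ne j$, then $L_n=o(1)$. The condition on the directions has probability tending to one, so this region has prior mass $r^{-(1/2+o(1))rc}$.

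This proves (D.3). Since $Z(t)$ is monotone, (D.3) also holds along sequences $t_r\to t$, which gives the free energy. Ratios of values of $Z$ are exponential moments of $L_n$ under the posterior. So wherever the limit in (D.3) is differentiable, Chernoff's bound shows that $L_n/2$ converges to its derivative. That derivative is $\frac16$ for $\beta<\frac32$ and $0$ for $\beta>\frac32$. ∎

## E The barrier for Lipschitz training

*Proof of Theorem 5.1.* By Kirszbraun's theorem, $\Phi|_{\mathcal S}$ extends to a map $\tilde\Phi$ on all seeds with the same Lipschitz constant. The Haar average of $O^{-1}\tilde\Phi(O\Xi)$ is equivariant, has the same Lipschitz bound, and agrees with $\Phi$ on $\mathcal S$. We may therefore assume that $\mathcal S$ contains every seed.

**Step 1: overlaps.** Put $W=\Phi(\Xi)$ and $X=\sqrt r\,W$. Then $X$ is a $\sqrt\Lambda$-Lipschitz function of a standard Gaussian vector, with $1\le\Lambda=r^{o(1)}$. So it has Poincaré constant $\Lambda$ and satisfies Gaussian concentration.

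By invariance, $\mathbb EX=0$ and $\mathbb EX_iX_j^T=q_{ij}I$ for a matrix $q$ with $\|q\|_{op}\le\Lambda$. Concentration of $\|X_i\|$ and $\|X_i+X_j\|$ gives a set $\mathcal E$ of values of $X$, whose complement has superpolynomially small probability, on which
$$W_i\cdot W_j=q_{ij}+O(r^{-1/2+o(1)})\quad\text{for all }i,j.\tag{E.1}$$

Let $G=\{i:|q_{ii}-1|\le r^{-1/4}\}$. On $\mathcal E$, every $i\notin G$ has $S_i=\Omega(r^{-1/2})\gg L_*$ for any bias, by Lemma 3.1(2). We may thus assume $|G|\ge c/2$. It suffices to prove, for each small fixed $\varepsilon>0$, that with high probability
$$S_i+\sum_{j\ne i}I_{ij}\ge(1-O(\varepsilon))L_*\quad\text{for all }i\in G\text{ and all }b_i.\tag{E.2}$$

**Step 2: large overlaps in expectation.** Fix $i\in G$, let $j$ range over $G\setminus\{i\}$, and put $F_j=X_i\cdot W_j$. Let $Z=F_j$ for an independent uniform $j$. We verify the hypothesis of Lemma B.1 by applying (B.1) with
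$$\Gamma_1=X_i,\qquad g(X)=\sum_jW_jf(F_j).$$
The left side of (B.1) is $\sum_j\mathbb EF_jf(F_j)$. Write $\nabla^{k-1}g=P_k+P_k'$, where
$$P_k=\sum_jf^{(k-1)}(F_j)\,W_j^{\otimes k}$$
is the part in which every derivative is taken in $X_i$.

The $j$th summand of $P_k'$ involves at least one derivative in $X_j$, and none outside $X_i$ and $X_j$. Distinct summands therefore occupy disjoint coordinates. Each is a sum of boundedly many terms, each of which is some $f^{(h)}(F_j)$ times a tensor product of blocks of $\nabla F_j$ and $\nabla^2F_j$. On $\mathcal E$ we have $\|\nabla F_j\|=O(1)$, and always $\|\nabla^2F_j\|=\sqrt2$.

Next, (E.1) and $\sum_{j'}q_{jj'}^2\le\Lambda^2$ show that on $\mathcal E$ the Gram matrix of the $W_j^{\otimes K}$ has absolute row sums at most $r^{o(1)}$. Hence on $\mathcal E$,
$$\|P_K\|^2+\sum_{k=2}^K\|P_k'\|^2\le r^{o(1)}\sum_j\sum_{h\le K}f^{(h)}(F_j)^2.\tag{E.3}$$

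The remaining terms of (B.1) are $\sum_j\mathbb E[\gamma_k(W_j)f^{(k-1)}(F_j)]$ for $2\le k<K$. Here $\gamma_k(v)=\langle\mathbb E\Gamma_k,v^{\otimes k}\rangle$, with every copy of $v$ in block $i$. Applying (B.1) to the field $v(X_i\cdot v)^{k-1}$ expresses $\gamma_k(v)$ recursively in terms of moments of $X_i\cdot v$. So $\gamma_k$ is rotation invariant, say $\gamma_k(v)=\bar\gamma_k\|v\|^k$, and $\bar\gamma_2=q_{ii}$. For independent uniform unit vectors $v,v'$ and $k\ge3$,
$$|\bar\gamma_k|\le\|\mathbb E\Gamma_k\|\,\|\mathbb Ev^{\otimes k}\|\le r^{1/2+o(1)}\big(\mathbb E|v\cdot v'|^3\big)^{1/2}\le r^{-1/4+o(1)} .$$
On $\mathcal E$ we also have $\gamma_2(W_j)=1+O(r^{-1/4})$.

Now divide (B.1) by $|G|-1$, and bound the terms covered by (E.3) using Cauchy–Schwarz. The complement of $\mathcal E$ contributes a superpolynomially small multiple of $\max_{h\le K}\|f^{(h)}\|_\infty$. We obtain the hypothesis of Lemma B.1 with $\kappa=\frac15$ and $\theta^2=r^{o(1)}e^{-\ell}$. So the expected number of $j$ with $F_j>T:=(1-\varepsilon)\sqrt{2\ell}$ is at least $r/3$.

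**Step 3: large overlaps with high probability.** Let $m=\lfloor r/6\rfloor$, and let $U$ be the mean of the $m$ largest $F_j$. Step 2 gives $\mathbb P(U>T)\ge r/(6c)$.

We have $U=\max_{|J|=m}X_i\cdot\overline W_J$, where $\overline W_J$ is the mean of the $W_j$ over $J$. On $\mathcal E$, (E.1) gives $\|\overline W_J\|^2\le\Lambda/m+r^{-1/2+o(1)}$. Hence for $X,X'\in\mathcal E$,
$$\big|X_i\cdot\overline W_J-X_i'\cdot\overline W{}'_J\big|\le\big(r^{-1/4+o(1)}+2m^{-1/2}\big)\|X-X'\| .$$
So $U$ agrees on $\mathcal E$ with a globally $r^{-1/4+o(1)}$-Lipschitz function. By concentration, it is within $\frac12$ of a constant except with superpolynomially small probability. Since $\mathbb P(U>T)$ is only polynomially small, that constant is at least $T-\frac12$. A union bound now gives $U\ge T-1$ for all $i\in G$ with high probability.

**Step 4: the loss.** On this event, each $i\in G$ has $m$ overlaps $W_i\cdot W_j$ with mean at least $(1-2\varepsilon)\tau$.

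If $|b_i|\ge(1-4\varepsilon)\tau$, then Lemma 3.1(2) gives $S_i\ge(1-O(\varepsilon))L_*$. Otherwise the $m$ numbers $D_j=W_i\cdot W_j-|b_i|$ sum to at least $2\varepsilon m\tau$, so those with $D_j\ge\varepsilon\tau$ sum to at least $\varepsilon m\tau$. For each of them Lemma 3.1(4) gives $I_{ij}\ge\varepsilon^2\tau D_j/16$. Thus $\sum_jI_{ij}\ge\varepsilon^3m\tau^2/16\gg L_*$. In both cases (E.2) holds. ∎
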